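# The Limits of Dynamic Global Sensitivity for Differentially Private Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao and Wang studied reward-private linear bandits whose $K$ arms are drawn i.i.d. with second moment at least $\lambda_0 I$. They calibrated their noise to a sensitivity of order $1/(\lambda_0t)$, and left open both a lower bound and a gap-dependent analysis. We determine what this model allows. The correct worst-case sensitivity is $(2+o(1))/(\lambda_0^Kt)$. Spending regret $R$ raises the smallest eigenvalue of the design matrix to order $\lambda_0^KT+\lambda_0T^{1/K}R^{1-1/K}$, and in general no further. We then show that, in dimension $d$ with a small gap $\mu$, the optimal regret under pure $\epsilon$-differential privacy is
$$\tilde\Theta\Big(d\,\Big(\frac1\mu+\frac1\epsilon\Big)\min\Big\{\log T,\;K\log\frac1{\lambda_0}\Big\}\Big).$$
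The hidden factors are polylogarithmic in $d$, $K$, $1/\mu$, $1/\epsilon$ and the displayed minimum. Thus the regret stays bounded as $T\to\infty$, at a level that is necessarily linear in the number of arms. One algorithm attains this rate without knowing $T$, $\mu$ or $\lambda_0$.

## 1 Introduction

A recommender that learns from clicks can expose those clicks through its later choices. Differential privacy limits this exposure by adding noise in proportion to the influence of one click. Wang, Zhao and Wang [1] observed that this influence falls as the model converges, and named it *dynamic global sensitivity*. For i.i.d. arms they stated that it falls like $1/(\lambda_0t)$, and derived an added regret of $\tilde O(\sqrt T\log T/\epsilon)$. They asked for a lower bound and for a gap-dependent bound.

Sensitivity, however, depends on the arms that are *played*, while the assumption concerns the arms that are *offered*. A good algorithm plays a bad item only when all $K$ offered arms are bad. For an item of probability $\lambda_0$, this happens with probability $\lambda_0^K$. We show that this event governs the worst case. It limits how fast sensitivity can shrink, and it also supplies enough free data for exploration to stop eventually.

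Our contributions are as follows.

- We find the exact worst-case rate of dynamic global sensitivity, which corrects Lemma 1 of [1]. We also find, up to absolute constants, the trade-off between regret and the eigenvalue that controls sensitivity (Theorems 1 and 2, Corollary 1).
- We give a purely private algorithm whose gap-dependent regret is bounded in $T$ and nearly linear in $d$ (Theorems 3 and 4). It uses a noise distribution whose tails do not depend on the dimension.
- We prove a lower bound that matches this regret in all six parameters, up to the factors described in the abstract (Theorem 5).

## 2 Related Work

The eigenvalue bound in [1] comes from Gentile et al. [2], who also assume that $(v^\top X)^2$ is sub-Gaussian with a very small variance parameter. That condition is absent from [1]. Wang et al. [3] relax it at the price of a smaller growth rate. With boundedness alone and fixed $K$, their rate is of order $\lambda_0^{2K+1}$. Li et al. [4] point out that diverse offers need not give diverse plays, and use $N$ rounds of uniform exploration to obtain an eigenvalue of order $\lambda_0N$. Theorem 1 improves both rates, and Theorem 2 shows that the new ones are optimal.

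Without privacy, bounded regret is known to be possible when the optimal arms span the feature space [5, 6]. The bound of Papini et al. [6] is quadratic both in $d$ and in the logarithm of the relevant eigenvalue. Ours is nearly linear in both, and the matching lower bound also applies to non-private algorithms.

For fixed arms, pure privacy forces regret $\Omega(\log T/\epsilon)$ [7, 8]. For public contexts, Azize and Basu [9] obtain a privacy term $O(d^2\log^2T/\sqrt\rho)$ under $\rho$-concentrated privacy. Additive privacy costs are now also known under approximate joint privacy, which protects the contexts too. Chen et al. [10] treat stochastic contexts. For adversarial contexts, Zhou [11] obtains $\tilde O(d^{5/2}/\epsilon)$ and reports a concurrent $\tilde O(d^2/\epsilon)$ bound of Saha et al. These are gap-independent guarantees that grow with $T$. We know of no earlier matching gap-dependent bounds for the model of [1].

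We borrow several tools:

- layered elimination from SupLinUCB [12, 13];
- uncertainty weights from [14], which were used for privacy in [10, 11];
- tree aggregation [15, 16] and the matrix exponential potential [17];
- the private change-of-measure bound of [8], which we reprove in the form we need.

Our noise applies the envelope idea of Borgs et al. [18] to a Gaussian density. That pure privacy can come within polylogarithmic factors of Gaussian accuracy on a small universe is known for mean squared error [19]. We need an exponential tail in each direction.

## 3 Method

We first fix the model and analyze sensitivity. We then give the private algorithm and the lower bound. Complete proofs are in the appendix. All constants in $O(\cdot)$ are absolute.

### 3.1 Preliminaries

**Contextual Bandits.** In round $t$ the learner sees $C_t=(x_{t,1},\dots,x_{t,K})$, where $K\ge2$. It selects an arm $a_t$ and receives $r_t=r_{t,a_t}\in[-1,1]$. We write $x_t=x_{t,a_t}$. The pairs $(C_t,(r_{t,a})_a)$ are independent across rounds, and $\mathbb E[r_{t,a}\mid C_t]=x_{t,a}^\top\theta^*$ with $\|\theta^*\|_2\le1$.

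**Assumption 1** ([1]). The vectors $x_{t,a}$ are i.i.d. copies of $X\in\mathbb R^d$, where $\|X\|_2\le1$ and $\mathbb E[XX^\top]\succeq\lambda_0I$ for some $\lambda_0>0$.

The regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big(\max_ax_{t,a}^\top\theta^*-x_t^\top\theta^*\big).$$
An instance has *gap* $\mu\in(0,1]$ if, almost surely, every offered arm is either optimal or at least $\mu$ worse than the best one. Every finite pool of items has a positive gap.

**Differential Privacy.** Contexts are public and rewards are private. Throughout, $0<\epsilon\le1$.

**Definition 1.** An algorithm is $\epsilon$-differentially private if the following holds for every fixed context sequence. Changing one entry of the reward sequence changes the probability of any set of arm sequences by a factor of at most $e^\epsilon$.

This is the definition of [1] with $\delta=0$. Let $V_t=\sum_{s\le t}x_sx_s^\top$, and let $\lambda>0$ be the ridge parameter.

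**Definition 2.** The dynamic global sensitivity $\Delta_t$ is the largest change in the ridge estimate caused by one reward, with the arms held fixed:
$$\Delta_t=2\max_{s\le t}\|(\lambda I+V_t)^{-1}x_s\|_2\le\frac2{\lambda+\lambda_{\min}(V_t)}.$$

### 3.2 Dynamic Global Sensitivity Analysis for I.I.D. Arms

For $0\le N\le T$, define
$$G(N)=\max\big\{\lambda_0^KT,\ \lambda_0T^{1/K}N^{1-1/K}\big\}.$$
The following rule overrides a base algorithm in at most $N$ rounds. It never reads a reward.

> **Algorithm 1: Threshold Override**
>
> **Inputs:** a base algorithm, $T$, $\lambda_0$, and an integer $1\le N\le T$.
>
> Set $\tau=\lambda_0(T/N)^{1/K}$. In round $t$:
> 1. Let $f_t(x)=x^\top e^{-V_{t-1}}x/\operatorname{tr}e^{-V_{t-1}}$.
> 2. If fewer than $N$ overrides have occurred and some arm has $f_t(x_{t,a})\ge\tau$, override by playing the first such arm.
> 3. Otherwise follow the base algorithm.

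**Theorem 1 (Eigenvalue Growth).** Under Assumption 1, Algorithm 1 satisfies
$$\lambda_{\min}(V_T)\ge G(N)/4-\log d$$
with probability at least $1-e^{-G(N)/8}$. Every algorithm satisfies the same statement with $N=0$.

**Theorem 2 (Limit on Growth).** Let $\lambda_0\le1/2$ and $0\le R\le T$. There is an instance with $d=2$, satisfying Assumption 1, on which $\mathrm{Regret}(T)\le R$ implies $\mathbb E\lambda_{\min}(V_T)\le4G(R)$.

*Proof Sketch.* The eigenvalue is bounded below in terms of $\sum_tf_t(x_t)$. A minimum of numbers in $[0,1]$ is at least their product, and this gives $\lambda_0^K$ per round. With overrides, either the budget is spent and earns $N\tau$, or the product bound applies at scale $\tau$. For Theorem 2, we place the weak direction on a short, bad arm of probability about $(R/T)^{1/K}$.

LinUCB has regret $\tilde O(d\sqrt T)$ even on adaptively chosen contexts [20], and the overrides add at most $2N$. So the two theorems match up to constants whenever $R$ is at least twice LinUCB's bound.

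**Corollary 1 (Sensitivity).** Under Assumption 1, every algorithm has $\limsup_Tt\Delta_t|_{t=T}\le2/\lambda_0^K$ almost surely. For each $\lambda_0\le1/2$, there is an instance on which every algorithm with regret $o(T)$ has $T\Delta_T\to2/\lambda_0^K$ in probability.

**Remark.** Lemma 1 of [1] asserts $T\Delta_T\le(8+o(1))/\lambda_0$ with probability $1-\delta$. When $\lambda_0\le1/2$ and $\lambda_0^{K-1}<1/4$, this fails for every algorithm with sublinear regret. Assumption 1 alone therefore does not justify the noise calibration in [1].

### 3.3 Differentially Private Layered Elimination

We calibrate noise to the observed design, so privacy requires no assumption on the contexts. Because contexts are public, one reward can move a statistic along only finitely many known directions. The next lemma uses this fact.

For a matrix $U$ with columns $u_1,\dots,u_n$ in the unit ball, let $\sigma=4\sqrt{2\log(2n)}/\epsilon$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Define $Q(U,\epsilon)$ as the distribution with density proportional to
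$$F(y)=\sup_{c\in\mathbb R^n}e^{-\epsilon\|c\|_1}\varphi_\sigma(y-Uc).$$

**Lemma 1 (Noise).** The function $F$ is integrable, and:

1. $F(y+su_i)\le e^{\epsilon}F(y)$ for all $y$, all $i$ and all $|s|\le1$;
2. if $\eta\sim Q(U,\epsilon)$ and $\|v\|_2\le1$, then $\mathbb E\,e^{\epsilon v^\top\eta/2}\le(2n)^5$.

*Proof Sketch.* The first part follows from the triangle inequality. For the second, a Gaussian inequality of Vitale [21] shows that taking the envelope adds only a constant amount of mass.

The algorithm runs in epochs $k=1,2,\dots$ of length $n_k=2^{2^k}$. Epoch $k$ has layers $\ell=1,\dots,2^k$ and uses the parameters
$$\Lambda_k=\log(dKn_k^4),\qquad\rho_\ell=2^{-\ell},\qquad m_\ell=8d\ell4^\ell,\qquad h_\ell=\lfloor\log_2m_\ell\rfloor+1,$$
$$\gamma_\ell=3\rho_\ell\sqrt{\Lambda_k}+\frac{8\rho_\ell^2h_\ell(5h_\ell^2+\Lambda_k)}\epsilon.\tag{1}$$
The operation $\mathrm{Prune}(\theta,\gamma)$ deletes each active arm whose value $x^\top\theta$ is more than $2\gamma$ below the largest active value.

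> **Algorithm 2: Private Layered Elimination**
>
> **Input:** $\epsilon$.
>
> At the start of each epoch, empty every layer and set $M_\ell=I$ and $\theta_\ell=0$.
>
> In each round of epoch $k$:
> 1. Make all arms active. If $k\ge2$, apply $\mathrm{Prune}(\theta_0,\gamma_0)$.
> 2. For $\ell=1,\dots,2^k$: if an active arm has $\|x\|_{M_\ell^{-1}}>\rho_\ell$, play the first such arm, store the sample in layer $\ell$, and end the round. Otherwise apply $\mathrm{Prune}(\theta_\ell,\gamma_\ell)$.
> 3. If no layer stored a sample, play the first active arm.
>
> To store the $s$-th sample $(x,r)$ of layer $\ell$:
>
> 4. Give it weight $w=\rho_\ell/\|x\|_{M_\ell^{-1}}$, then add $wxx^\top$ to $M_\ell$.
> 5. Let $J$ consist of the layer's last $2^j$ samples, where $2^j$ is the largest power of two dividing $s$. Release
> $$\sum_{i\in J}w_ix_ir_i+2\rho_\ell M_\ell^{1/2}\eta,\qquad\eta\sim Q\Big(\big(M_\ell^{-1/2}w_ix_i/\rho_\ell\big)_{i\in J},\ \frac\epsilon{2h_\ell}\Big).$$
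> 6. The binary expansion of $s$ partitions the stored samples into released blocks. Set $\theta_\ell$ to $M_\ell^{-1}$ times the sum of those releases.
>
> At the end of epoch $k$, with sums taken over that epoch:
>
> 7. Let $A=I+\sum_tx_tx_t^\top$. Release $b=\sum_tx_tr_t+2\eta$, where $\eta\sim Q((x_t)_t,\epsilon/2)$. For the next epoch set
> $$\theta_0=A^{-1}b,\qquad\gamma_0=\frac{20\Lambda_{k+1}\sqrt{dn_k}}{\epsilon\,\lambda_{\min}(A)}.$$

The layers perform deliberate exploration. Step 7 takes advantage of shrinking sensitivity: once $4\gamma_0<\mu$, step 1 removes every suboptimal arm.

**Theorem 3 (Privacy).** Algorithm 2 is $\epsilon$-differentially private for every horizon and all contexts in the unit ball.

**Lemma 2 (Confidence Bound).** With probability at least $1-8/n_k^2$, every call $\mathrm{Prune}(\theta,\gamma)$ in epoch $k$ satisfies $|x^\top(\theta-\theta^*)|\le\gamma$ for all active arms $x$.

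**Theorem 4 (Regret Bound).** For $T\ge2$, let
$$H=\min\Big\{\log T,\ K\log\frac1{\lambda_0}\Big\},\qquad\iota=\log\frac{dK(2+H)}{\mu\epsilon}.$$
Under Assumption 1 with gap $\mu$, Algorithm 2 has
$$\mathrm{Regret}(T)=O\Big(d\,(H+\iota^3)\Big(\frac\iota\mu+\frac{\iota^3}\epsilon\Big)\Big).$$

*Proof Sketch.* At most $m_{\ell+1}$ rounds end in layer $\ell+1$. Each costs at most $4\gamma_\ell$, and costs nothing if $4\gamma_\ell<\mu$. Epoch $k$ therefore costs about $d\Lambda_k(1/\mu+1/\epsilon)$. By Theorem 1, this cost disappears once the epoch length exceeds a fixed polynomial in $dK/(\mu\epsilon\lambda_0^K)$.

### 3.4 Regret Lower Bound

**Theorem 5 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $d,K\ge2$, $\lambda_0\le1/(2d)$ and $\mu\le1/(2\sqrt d)$. Suppose that
$$B:=\min\Big\{\frac{T\mu\min\{\mu,\epsilon\}}{dK},\ (d\lambda_0)^{-K}\Big\}\ge1.$$
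Then every $\epsilon$-differentially private algorithm has
$$\mathrm{Regret}(T)\ge c\,d\Big(\frac1\mu+\frac1\epsilon\Big)\log(1+B)$$
on some instance with gap $\mu$ that satisfies Assumption 1. This holds even if the algorithm knows $T$, $\mu$ and the law of $X$. The bound with $\epsilon=1$ holds for all algorithms, private or not.

*Proof Sketch.* Take one common item and $d-1$ rare items of total probability $q$. A rare item is offered about $q^{-(K-1)}$ times for each time it must be played. Wrongly discarding a good one is therefore very costly, and the learner must make this error exponentially unlikely in $K\log(1/q)$. Each unit of that exponent costs about $1/\mu+1/\epsilon$ per item.

In this range $\log(1+B)\ge\log2$ and $\log(1/\lambda_0)\le(1+\log_2d)\log(1/(d\lambda_0))$. Hence $H=O(\iota\log(1+B))$, and Theorems 4 and 5 differ by a factor $O(\iota^6)$. This gives the rate in the abstract. In particular, the best guarantee that holds for all horizons is $\tilde\Theta\big(dK\log(1/\lambda_0)(1/\mu+1/\epsilon)\big)$.

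## 4 Conclusions & Future Work

With i.i.d. arms, sensitivity does shrink like $1/t$, but its worst-case constant is exponential in the number of arms. This is still enough for bounded regret under pure privacy, with $K\log(1/\lambda_0)$ taking the place of $\log T$. Our lower bounds show that neither dependence on $K$ can be avoided.

Several questions remain. The factors of $\iota$ may be removable. The $1/\epsilon$ term of Theorem 5 is proved only for $\delta=0$. Finally, our results are theoretical: we ran no experiments and did not analyze the cost of sampling from $Q$.

## Appendix

### Missing Proofs

**Proof of Theorem 1.** Define $f_t$ as in Algorithm 1, whichever algorithm is being run. Given the past, the values $f_t(x_{t,a})$ are i.i.d. in $[0,1]$ with mean at least $\lambda_0$.

For $\|x\|_2\le1$ we have $e^{-xx^\top}\preceq I-xx^\top/2$. The Golden–Thompson inequality, $\operatorname{tr}e^{P+P'}\le\operatorname{tr}(e^Pe^{P'})$ for symmetric matrices, gives
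$$\operatorname{tr}e^{-V_t}\le\big(1-f_t(x_t)/2\big)\operatorname{tr}e^{-V_{t-1}}.$$
Since $\operatorname{tr}e^{-V_0}=d$, it follows that
$$\lambda_{\min}(V_T)\ge\frac12\sum_{t\le T}f_t(x_t)-\log d.\tag{2}$$

Suppose that $Y_t\in[0,1]$ are adapted, with conditional means at least $G/T$. Then $\mathbb Ee^{-\sum_tY_t}\le e^{-(1-1/e)G}$, so Markov's inequality gives
$$\mathbb P\Big(\sum_tY_t\le G/2\Big)\le e^{-G/8}.\tag{3}$$

For every algorithm, $f_t(x_t)\ge\prod_af_t(x_{t,a})$, and this product has conditional mean at least $\lambda_0^K$. By (2) and (3), the theorem holds whenever $G(N)=\lambda_0^KT$.

Otherwise $G(N)=N\tau$. Put $s=\lambda_0/\tau\le1$, so that $\tau s^K=G(N)/T$. Consider a round in which budget remains, and condition on the past. Let
$$y=f_t(X)/\tau,\qquad\alpha=\mathbb E[y\mathbf 1\{y\ge1\}],\qquad\beta=\mathbb E[y\mathbf 1\{y<1\}].$$
Then $\alpha+\beta\ge s$ and $\beta\le\mathbb P(y<1)$. We split according to the first arm that reaches the threshold, and use the product bound when no arm does:
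$$\mathbb E[f_t(x_t)/\tau]\ge\alpha\sum_{j=0}^{K-1}\beta^j+\beta^K.$$
If $\beta\ge s$, the right side is at least $s^K$. If $\beta<s$, it is at least
$$(s-\beta)\sum_{j=0}^{K-1}\beta^js^{K-1-j}+\beta^K=s^K.$$

Apply (3) with $Y_t=f_t(x_t)$ while budget remains and $Y_t=1$ afterwards. If the budget is never exhausted, then $\sum_tf_t(x_t)=\sum_tY_t$. If it is exhausted, then $\sum_tf_t(x_t)\ge N\tau=G(N)$. In both cases (2) completes the proof. ∎

**Proof of Theorem 2.** Let $u=(R/T)^{1/K}$ and $q=\max\{\lambda_0,\min\{u,1/2\}\}$. Let $X=\sqrt{\lambda_0/q}\,e_1$ with probability $q$, and $X=e_2$ otherwise. Then $\mathbb E[XX^\top]=\operatorname{diag}(\lambda_0,1-q)\succeq\lambda_0I$. Take $\theta^*=e_2$.

Playing the first item costs $1$ unless all $K$ arms equal it. Its expected number of plays is therefore at most $q^KT+R$, and
$$\mathbb E\lambda_{\min}(V_T)\le\frac{\lambda_0}q(q^KT+R).$$
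If $u\le\lambda_0$, then $q=\lambda_0$ and this is at most $2\lambda_0^KT$. Otherwise $u/2\le q\le u$, and it is at most $4\lambda_0R/u=4\lambda_0T^{1/K}R^{1-1/K}$. ∎

**Proof of Corollary 1.** For a unit vector $v$, we have $(v^\top x_t)^2\ge\prod_a(v^\top x_{t,a})^2$. Hence the conditional mean of $x_tx_t^\top$ is at least $\lambda_0^KI$. The strong law for bounded martingale differences, applied entrywise, gives $\liminf_T\lambda_{\min}(V_T)/T\ge\lambda_0^K$. This proves the first claim.

For the second, use the preceding instance with $q=\lambda_0$. The number $N_1$ of plays of $e_1$ equals the number of rounds offering only $e_1$, plus the realized regret. So $N_1/T\to\lambda_0^K\le1/4$ in probability. With probability tending to one, $\Delta_T=2/(\lambda+N_1)$. ∎

**Proof of Lemma 1.** Vitale's inequality [21] states that, for bounded $D\subset\mathbb R^d$ and $g\sim\mathcal N(0,I)$,
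$$\mathbb E\exp\Big(\sup_{z\in D}\big(z^\top g-\|z\|_2^2/2\big)\Big)\le\exp\Big(\mathbb E\sup_{z\in D}z^\top g\Big).$$
The left side equals $\int\sup_{z\in D}\varphi_1(y-z)\,dy$. Take $D=\{Uc/\sigma:\|c\|_1\le t\}$. Since $\mathbb E\max_i|u_i^\top g|\le\sqrt{2\log(2n)}=\epsilon\sigma/4$, we obtain
$$\int\sup_{\|c\|_1\le t}\varphi_\sigma(y-Uc)\,dy\le e^{\epsilon t/4}.$$

Let $Z(a)=\int\sup_ce^{-a\|c\|_1}\varphi_\sigma(y-Uc)\,dy$. Taking $c=0$ shows that $Z(a)\ge1$. Writing $e^{-a\|c\|_1}=\int_{\|c\|_1}^\infty ae^{-at}dt$ shows that, for $a>\epsilon/4$,
$$Z(a)\le\int_0^\infty ae^{-at}e^{\epsilon t/4}dt=\frac a{a-\epsilon/4}.$$
In particular, $F$ is integrable and $Z(\epsilon/2)\le2$.

Part 1 follows by replacing $c$ with $c+se_i$ in the supremum. For part 2, complete the square:
$$e^{\epsilon v^\top y/2}\varphi_\sigma(y-Uc)=e^{\epsilon v^\top Uc/2+\epsilon^2\sigma^2\|v\|_2^2/8}\,\varphi_\sigma(y-Uc-\epsilon\sigma^2v/2).$$
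Because $v^\top Uc\le\|c\|_1$, this gives
$$\mathbb Ee^{\epsilon v^\top\eta/2}\le e^{\epsilon^2\sigma^2/8}\frac{Z(\epsilon/2)}{Z(\epsilon)}\le2(2n)^4\le(2n)^5.\qquad∎$$

**Proof of Theorem 3.** We first check that layer $\ell$ stores fewer than $m_\ell$ samples in an epoch. Each weight is below $1$. Each sample multiplies $\det M_\ell$ by $1+\rho_\ell\|x\|_{M_\ell^{-1}}\ge1+\rho_\ell^2$. After $s$ samples, the trace bound on the determinant therefore gives
$$s\rho_\ell^2/2\le d\log(1+s/d).$$
This inequality fails at $s=m_\ell$, because $\log(1+8\ell4^\ell)\le\ell\log33<4\ell$.

Consequently, each sample belongs to at most $h_\ell$ released blocks, one of each size. Likewise, step 6 sums at most $h_\ell$ releases. Since $M_\ell$ only grows, the vectors passed to $Q$ in step 5 lie in the unit ball.

Now fix the contexts and consider the transcript of all releases up to any horizon. The arms, layer assignments, weights and matrices are determined by the contexts and earlier releases. The transcript's density is thus a product of shifted noise densities, in which rewards enter only through the shifts.

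Fix a transcript and change one reward, necessarily by at most $2$. By Lemma 1, this changes at most $h_\ell$ factors from a single layer, each by a ratio of at most $e^{\epsilon/(2h_\ell)}$. It also changes at most one factor from step 7, by a ratio of at most $e^{\epsilon/2}$. The overall ratio is at most $e^\epsilon$. The arm sequence is a function of the transcript, so it is private too. ∎

**Proof of Lemma 2.** Write $\Lambda=\Lambda_k$.

*Layer estimates.* Fix $\ell\ge1$, and condition on all contexts and on the earlier epochs. Step 1 and the layers below $\ell$ can be run to the end of the epoch without reading the rewards of any round that they pass on. They also read no noise from layer $\ell$. Condition on this run as well.

The rounds that reach layer $\ell$, and their active sets, are now fixed. The storage rule of that layer reads no rewards, so its stored arms, weights and matrices are also fixed. Its reward errors $\xi_i=r_i-x_i^\top\theta^*$ remain independent and centered. Its noise vectors are independent, with fixed laws.

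Drop the subscript $\ell$. At a call to Prune, each active arm has $\|x\|_{M^{-1}}\le\rho$, and
$$x^\top(\theta-\theta^*)=-x^\top M^{-1}\theta^*+\sum_iw_i(x^\top M^{-1}x_i)\xi_i+2\rho\sum_Jx^\top M^{-1}M_J^{1/2}\eta_J.$$
Here $M_J\preceq M$ is the matrix used when block $J$ was released. We bound the three terms in turn.

- The first is at most $\rho$ in absolute value.
- In the second, the squared coefficients sum to at most $\rho^2$, because $w_i\le1$. By Hoeffding's inequality, its absolute value exceeds $\rho\sqrt{2\Lambda}$ with probability at most $2e^{-\Lambda}$.
- The third equals $2\rho^2\sum_Jv_J^\top\eta_J$ for at most $h$ fixed vectors with $\|v_J\|_2\le1$. Lemma 1 and $\log(2m)\le h$ give $\mathbb E\exp\big(\pm\frac\epsilon{4h}\sum_Jv_J^\top\eta_J\big)\le e^{5h^2}$. So its absolute value exceeds $8\rho^2h(5h^2+\Lambda)/\epsilon$ with probability at most $2e^{-\Lambda}$.

These three bounds sum to at most $\gamma_\ell$. A union bound over rounds, arms and layers gives failure probability at most $4n_kK2^ke^{-\Lambda}\le4/n_k^2$.

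*The estimate $\theta_0$.* Let $k\ge2$ and $n=n_{k-1}\ge4$. We have
$$\theta_0-\theta^*=A^{-1}\Big(-\theta^*+\sum_tx_t\xi_t+2\eta\Big).$$
By the Azuma–Hoeffding inequality, each coordinate of $\sum_tx_t\xi_t$ exceeds $\sqrt{2n\Lambda}$ in absolute value with probability at most $2e^{-\Lambda}$. Since $(2n)^5\le n^8\le e^\Lambda$, Lemma 1 gives the same probability bound for a coordinate of $\eta$ exceeding $8\Lambda/\epsilon$ in absolute value. So, except with probability $4de^{-\Lambda}\le4/n_k^2$,
$$\|\theta_0-\theta^*\|_2\le\frac{1+\sqrt{2dn\Lambda}+16\Lambda\sqrt d/\epsilon}{\lambda_{\min}(A)}\le\gamma_0.\qquad∎$$

**Proof of Theorem 4.** On the event of Lemma 2, optimal arms are never deleted. Moreover, every arm surviving $\mathrm{Prune}(\theta,\gamma)$ is within $4\gamma$ of optimal. Failures of this event cost at most $\sum_k2n_k\cdot8/n_k^2=O(1)$ in expectation.

*Late epochs.* Let $W=dK/(\mu\epsilon\lambda_0^K)$ and $n_*=(10^5W)^4$. Call epoch $k\ge2$ *late* if $n:=n_{k-1}\ge n_*$. In that case $\lambda_0^Kn\ge n^{3/4}$.

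Apply Theorem 1 with $N=0$ to epoch $k-1$. It gives $\lambda_{\min}(A)\ge\lambda_0^Kn/8$, except with probability at most $e^{-n^{3/4}/8}\le1/n_k^2$. Also, $\Lambda_k\le9\log n\le36n^{1/4}$. Hence
$$4\gamma_0\le\frac{640\cdot36\sqrt d}{\epsilon\lambda_0^Kn^{1/4}}<\mu.$$
Only optimal arms then survive step 1. All late epochs together cost $O(1)$ in expectation.

*Other epochs.* An epoch that starts by time $T$ and is not late has $n_k\le\min\{T,n_*\}^2$. Thus $\log n_k=O(H+\iota)$. There are $O(\iota)$ such epochs. Since $\log n_k$ doubles from one to the next,
$$\sum_k\Lambda_k=O(H+\iota^2).\tag{4}$$

Fix one of these epochs, and work on the event of Lemma 2. Treat step 3 as layer $2^k+1$, which is reached at most $n_k\le m_{2^k+1}$ times. The regret of the epoch is at most
$$2m_1+\sum_{\ell\ge1:\,4\gamma_\ell\ge\mu}4m_{\ell+1}\gamma_\ell\le64d+256d\sum_{\ell\ge1:\,4\gamma_\ell\ge\mu}\ell4^\ell\gamma_\ell.$$
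By (1), $\gamma_\ell=O(2^{-\ell}(\ell+\log d)^3\Lambda_k/\epsilon)$. So every index in the sum has $\ell=O(\iota)$ and $h_\ell=O(\iota)$.

If the first term of (1) is the larger one, then $2^\ell\le24\sqrt{\Lambda_k}/\mu$ and $4^\ell\gamma_\ell\le6\cdot2^\ell\sqrt{\Lambda_k}$. These indices contribute $O(\iota\Lambda_k/\mu)$ to the sum. Each of the $O(\iota)$ remaining indices contributes $O(\iota^2(\iota^2+\Lambda_k)/\epsilon)$. The epoch therefore costs
$$O\Big(\frac{d\iota\Lambda_k}\mu+\frac{d\iota^3(\iota^2+\Lambda_k)}\epsilon\Big).$$
Summing over epochs with (4) proves the theorem. ∎

**Proof of Theorem 5.** *The instances.* Put
$$m=d-1,\qquad q=\min\{1/2,B^{-1/K}\},\qquad p=q/m,\qquad\kappa=4\mu\min\{\mu,\epsilon\}.$$
Let $X=e_j$ with probability $p$ for each $j\le m$, and $X=e_d$ with probability $1-q$. Since $q\ge d\lambda_0$, Assumption 1 holds.

For $v\in\{\pm1\}^m$, take $\theta^*=\mu(v,0)$ and rewards in $\{\pm1\}$. Each of these instances has gap $\mu$. Let $R$ be the algorithm's largest regret among them. We draw the $v_j$ independently with $\mathbb P(v_j=1)=1/K$, and count regret only during the first
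$$T'=\min\{T,\lfloor mq^{-K}/\kappa\rfloor\}$$
rounds. Let $N_j(t)$ be the number of plays of $e_j$ through round $t$.

*Step 1: information about one item.* Fix $j$, the other signs $v_{-j}$, and the contexts $C_{1:t}$. Let $P_\pm$ be the laws of $a_{1:t}$ when $v_j=\pm1$. We claim that
$$\mathrm{KL}(P_-\|P_+)\le\kappa\,\mathbb E_-[N_j(t-1)\mid C_{1:t-1}].\tag{5}$$
The chain rule and data processing give this bound with coefficient $\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2$. This part requires no privacy.

For the other coefficient, fix an arm sequence $a=a_{1:t}$. Let $\pi(a\mid r)$ be its probability when the algorithm is fed the fixed rewards $r=r_{1:t-1}$. Then $P_\pm(a)=\mathbb E\,\pi(a\mid r)$, where the $r_s$ are independent and follow the reward laws of the arms in $a$.

Change these laws one coordinate at a time. Each play of $e_j$ moves probability $\mu$ between the two reward values. After averaging over the other coordinates, the two corresponding values of $\pi$ have ratio at most $e^\epsilon$. Each change therefore alters the expectation by a factor of at most $1+(e^\epsilon-1)\mu\le e^{2\epsilon\mu}$. Hence $\log(P_-(a)/P_+(a))\le2\epsilon\mu N_j(t-1)$, which proves (5).

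*Step 2: bad items are seldom played.* Let $\nu=\nu(j,v_{-j})$ be the expectation of $N_j(T')$ when $v_j=-1$. Let $\bar{\mathbb E}$ denote the average over a uniform $j$ and over $v_{-j}$.

Playing an item with $v_j=-1$ costs at least $\mu$ whenever $e_d$ is offered. The expected number of rounds in which $e_d$ is not offered is $q^KT'$. Therefore $(1-1/K)\,m\,\bar{\mathbb E}\nu\le R/\mu+q^KT'$. Set $y=\kappa R/(\mu m)$. The choice of $T'$ then gives
$$\kappa\,\bar{\mathbb E}\nu\le2y+2.\tag{6}$$

*Step 3: little information causes mistakes.* Let $E_{t,j}$ be the event that $x_{t,1}=e_j$, that $x_{t,2}=e_d$, and that no offered arm equals an $e_i$ with $i\ne j$ and $v_i=1$. For fixed $t$ and $v$, these events are disjoint.

Let $g$ be the number of indices $i\ne j$ with $v_i=1$. Then $\mathbb P(E_{t,j}\mid v_{-j})=p(1-q)\omega$, where $\omega=(1-pg)^{K-2}\le1$. Bernoulli's inequality gives $\bar{\mathbb E}\omega\ge1-Kp\,\bar{\mathbb E}g\ge1-q\ge1/2$.

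On $E_{t,j}$, playing $e_j$ costs at least $\mu$ if $v_j=-1$. Playing any other item costs at least $\mu$ if $v_j=1$. By the Bretagnolle–Huber inequality [22, Theorem 14.2], the probabilities of these two errors, given the contexts, sum to at least $\frac12e^{-\mathrm{KL}(P_-\|P_+)}$.

The right side of (5) is independent of $C_t$, and each sign has prior probability at least $1/K$. We average over the earlier contexts using Jensen's inequality, and then sum over $t$ and $j$:
$$R\ge\frac{\mu T'q(1-q)}{2K}\,\bar{\mathbb E}[\omega e^{-\kappa\nu}].$$
Jensen's inequality with weights $\omega$, followed by (6), gives
$$\bar{\mathbb E}[\omega e^{-\kappa\nu}]\ge\tfrac12e^{-2\kappa\bar{\mathbb E}\nu}\ge\tfrac12e^{-4y-4}.$$
With $s=\kappa T'/m$, we conclude that
$$ye^{4y}\ge\frac{qs}{8e^4K}.\tag{7}$$

*Step 4: solving for $R$.* The definitions of $B$ and $T'$ give $s\ge\min\{4KB,\ q^{-K}/2\}$. We also have $q\ge B^{-1/2}/2$. Since $q^{-K}\ge\max\{B,2^K\}$,
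$$q^{-(K-1)}\ge q^{-K/2}\ge B^{1/4}2^{K/4}\ge B^{1/4}K/3.$$
Together these bounds give $qs/K\ge B^{1/4}/6$. By (7),
$$e^{5y}-1\ge ye^{4y}\ge\frac{B^{1/4}}{48e^4}.$$
Thus $y\ge c'\log(1+B)$ for an absolute constant $c'>0$. Finally,
$$R=\frac{ym}{4\min\{\mu,\epsilon\}}\ge\frac{yd}{16}\Big(\frac1\mu+\frac1\epsilon\Big).$$
When $\epsilon=1$ we have $\kappa=4\mu^2$, so the argument does not use privacy. ∎
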